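\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\sA}{\mathscr A}
\newcommand{\sD}{\mathscr D}
\newcommand{\sL}{\mathscr L}
\newcommand{\sO}{\mathscr O}
\newcommand{\sW}{\mathscr W}
\newcommand{\bT}{\mathbf T}
\newcommand{\deq}{\triangleq}
\newcommand{\wto}{\rightharpoonup}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Turnpike Staircases and Space-Filling Limits of Optimal Controls
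for Linear--Convex Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun and Yuan proved that a finite-dimensional linear system with a smooth strongly convex
cost has an exponential turnpike at every feasible initial state, whether or not the system
is stabilizable. This paper determines what is left of their theorem in a Hilbert space,
for a generator with bounded inverse and $m$ inputs acting through a bounded operator.
From a feasible state, the optimal controls, rescaled to the unit time interval, converge
in $L^2$ along subsequences as the horizon grows. If the whole family converges, the limit
is a staircase with at most $m+1$ levels, each of which solves a static problem. If the
steady cost has a Lipschitz gradient, every subsequential limit satisfies an explicit
identity comparing it with its own delays. This necessary condition is optimal: we
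construct an approximately controllable system, with bounded generator, for which every
solution of the identity is such a limit. With two inputs and a quadratic cost, the limit
along the horizons $4^k$ can be a curve that fills a triangle uniformly. The same curve
arises from finite-dimensional problems with uniformly bounded coefficients whose dimension
grows at most linearly with the horizon.

\medskip
\noindent{\bf Key words.}
Linear--convex optimal control, partial turnpike property, lack of stabilizability,
invariant subspace, inner function, space-filling curve.

\medskip
\noindent{\bf MSC codes.} 49N05, 49J45, 93C25, 47A15.

\section{Introduction}\label{sec:intro}

An optimal control problem has the turnpike property if, over a long horizon, its
solutions stay near one steady state--control pair most of the time. The standard theorems
obtain it from controllability or stabilizability together with a coercivity or
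detectability condition. See \cite{PZ,TZ,LW} for finite-dimensional systems,
\cite{TZZ,BP} for Hilbert spaces, and \cite{survey} for a survey.

\medskip

Less is known without stabilizability. Guglielmi--Li \cite{GL} showed that, for
linear--quadratic problems in Hilbert spaces, stabilizability is necessary for a turnpike
property that is uniform over bounded sets of initial states. Pighin--Sakamoto \cite{PS}
treated finite-dimensional problems with weakened stabilizability and detectability.
For undamped hyperbolic systems, Han--Zuazua \cite{HZ} proved integral estimates and
Zuyev--Tr\'elat \cite{ZT} proved pointwise polynomial estimates. In these last two works
the convergence is slower than exponential, but it is still to a single steady pair.

\medskip

Sun--Yuan \cite{SY} took a different approach and considered one initial state at a time.
For finite-dimensional systems and strongly convex $C^2$ costs, they identified the
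\emph{feasible} initial states, which are those from which some control leads
asymptotically to a steady pair. They proved that feasibility is necessary for the
integral turnpike property. They also proved that it is sufficient for exponential
closeness of the optimal state to the solution of a static problem, and for convergence of
the averaged cost at the rate $1/T$ \cite[Proposition 3.2, Theorems 5.4 and 5.6]{SY}.
Feasibility makes sense in any dimension, and the obstruction in \cite{GL} does not apply
to individual states. It is therefore natural to ask how much of this result is
independent of the dimension.

\medskip

Let $\HH$ be a real Hilbert space. We consider the state equation
\begin{equation}\label{state}
\dot X(t)=AX(t)+Bu(t)+b,\quad t\in[0,T],\qquad X(0)=x,
\end{equation}
and the cost functional
$$
J_T(x;u(\cdot))\deq\int_0^T f(X(t),u(t))\,dt .
$$
Here $A$ generates a strongly continuous semigroup and has a bounded inverse,
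$B:\R^m\to\HH$ is linear, $b\in\HH$, and $f$ is continuous and strongly convex.

\medskip
\noindent{\bf Problem (LC)$_T$.}
Minimize $J_T(x;u(\cdot))$ over $u(\cdot)\in L^2(0,T;\R^m)$.

\medskip

We write $(\bar X_T,\bar u_T)$ for the optimal pair and $V_T(x)$ for the optimal cost.
The steady state and the steady cost of a constant control $v\in\R^m$ are
$$
x_v\deq-A^{-1}(Bv+b),\qquad F(v)\deq f(x_v,v).
$$
Let $u^*$ be the minimizer of $F$, and let $V^*\deq F(u^*)$. We call $x$ \emph{feasible},
with \emph{entry value} $u^0$, if there is a continuous control $\tilde u$ on $[0,\infty)$
whose trajectory $\tilde X$ from $x$ satisfies
\begin{equation}\label{feasible}
\lim_{t\to\infty}(\tilde X(t),\tilde u(t))=(x_{u^0},u^0).
\end{equation}
Every steady state is feasible. If $x$ has several entry values, any one may be used below.
When $\dim\HH<\infty$, these are the feasible states of \cite{SY}; see Proposition 3.2 and
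the proof of Proposition 4.2 there.

\medskip

A \emph{limit profile} at $x$ is the limit in $L^2(0,1;\R^m)$ of
$s\mapsto\bar u_{T_k}(T_ks)$ along some sequence $T_k\to\infty$. By \cite{SY}, in finite
dimensions the only limit profile at a feasible state is the constant $u^*$. Our aim is to
find all the profiles that can occur in a Hilbert space. The results are the following.

\begin{enumerate}[(i)]
\item In Section \ref{sec:necessary} we show that, at a feasible state, every sequence of
horizons tending to infinity has a subsequence with a limit profile $w$
(Lemma \ref{lem:space} and Theorem \ref{thm:limit}). Extend $w$ by $u^0$ on $(-\infty,0)$
and by $u^*$ on $(1,\infty)$. If $\nabla F$ is Lipschitz, then
\begin{equation}\label{identity}
\int_{\R}\sD\big(w(s-h),w(s)\big)\,ds=h\,[F(u^0)-V^*],\qquad\forall h\ge0,
\end{equation}
where $\sD(v',v)\deq F(v')-F(v)-\langle\nabla F(v),v'-v\rangle$
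(Theorem \ref{thm:identity}). Hence, if $u^0\ne u^*$, the extended profile is not
H\"older continuous of any order greater than $1/2$.

\item In Section \ref{sec:steady} we prove that if the rescaled optimal controls converge
as $T\to\infty$, then the limit is a step function with at most $m$ jumps. Its levels
solve static problems on an increasing family of affine subspaces
(Theorem \ref{thm:stair}).

\item In Section \ref{sec:realization} we show that neither statement can be improved.
Every family of subspaces allowed in (ii) occurs. Moreover, for each $m$ there is one
approximately controllable system, with $A$ bounded, for which every solution of
\eqref{identity} is a limit profile (Corollary \ref{cor:universal}). For another such
system, with $m=2$ and a quadratic cost, the profile along $T=4^k$ is a $1/2$-H\"older
curve that fills a triangle (Theorem \ref{thm:triangle}). The optimal control then
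becomes uniformly distributed over a two-dimensional set of steady controls.
Corollary \ref{cor:finite} transfers these examples to the setting of \cite{SY}, in
dimension at most $mT$.
\end{enumerate}

All convergence statements are in mean square after rescaling time, and no rate is claimed.
We assume throughout that $A$ is invertible. In particular, the examples are not caused by
spectrum near the origin or by a degenerate cost.

\section{Preliminaries}\label{sec:pre}

Norms of vectors and operator norms are both denoted by $|\cdot|$. The letter $K$ denotes
a constant that does not depend on the horizon and may change between occurrences. We write
$L^2\deq L^2(0,1;\R^m)$. Functions are extended by zero when we take convolutions or
Laplace transforms $\hat w(\zeta)\deq\int_0^\infty e^{-\zeta s}w(s)\,ds$. For $h\ge0$, the
\emph{delay} $S_h:L^2\to L^2$ is given by $(S_hw)(s)\deq w(s-h)\mathbf 1_{\{s>h\}}$.
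A subspace is \emph{delay-invariant} if every $S_h$ maps it into itself.

\medskip

Let $\Pi\deq\{\zeta\in\CC:\Re\zeta>0\}$, and let $H^2$ be the Hardy space of
$\CC^m$-valued functions on $\Pi$. By the Paley--Wiener theorem, the Laplace transform
identifies $L^2(0,\infty;\CC^m)$ with $H^2$. On the imaginary axis, $H^2$ is orthogonal to
the Hardy space $H^2_-$ of the left half-plane. An $m\times m$ matrix function is
\emph{inner} if it is holomorphic and contractive on $\Pi$ and its boundary values are
unitary almost everywhere. We use the following case of the Beurling--Lax theorem \cite{Lax}.

\begin{quote}\sl
Let $N\subseteq H^2$ be a closed subspace such that $e^{-h\zeta}N\subseteq N$ for all
$h\ge0$ and $e^{-c\zeta}H^2\subseteq N$ for some $c\ge0$. Then $N=\Theta H^2$ for an inner
function $\Theta$, which is unique up to a constant unitary factor on the right. For inner
$\Theta_1,\Theta_2$, one has $\Theta_2H^2\subseteq\Theta_1H^2$ if and only if
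$\Theta_1^{-1}\Theta_2$ is inner.
\end{quote}

Let $\sL$ be the set of measurable functions $\Lambda$ on $(0,1)$ whose values are real
symmetric $m\times m$ matrices with $0\le\Lambda\le I$. It is compact and metrizable in the
weak-$*$ topology. For $\Lambda\in\sL$, solve
\begin{equation}\label{canonical}
\partial_s\Theta(s,\zeta)=-\zeta\,\Theta(s,\zeta)\Lambda(s),\qquad\Theta(0,\zeta)=I,
\end{equation}
and set
$$
\Theta_\Lambda(\zeta)\deq\Theta(1,\zeta),\qquad
M_\Lambda\deq\{w\in L^2:\hat w\in\Theta_\Lambda H^2\}.
$$
The function $\Theta_\Lambda$ is entire and real on $\R$, and $\Theta_\Lambda(0)=I$.
Differentiation in $s$ shows that $\Theta_\Lambda(\zeta)\Theta_\Lambda(-\bar\zeta)^*=I$ and
that $\Theta_\Lambda$ is inner. So is $e^{-\zeta}\Theta_\Lambda^{-1}$, because
$Z=e^{-\zeta s}\Theta^{-1}$ solves $\partial_sZ=-\zeta(I-\Lambda)Z$. Thus
$e^{-\zeta}H^2\subseteq\Theta_\Lambda H^2$. Consequently, the transform of
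$w\in L^2(0,\infty;\R^m)$ lies in $\Theta_\Lambda H^2$ exactly when
$w|_{(0,1)}\in M_\Lambda$. The Arzel\`a--Ascoli theorem, applied to the integral form of
\eqref{canonical}, shows that $\Theta_\Lambda(\zeta)$ is weak-$*$ continuous in $\Lambda$
for each $\zeta$.

If $\Lambda$ is a constant matrix $D$, then $\Theta_D(\zeta)=e^{-\zeta D}$.
Diagonalizing $D$ gives
\begin{equation}\label{flag}
M_D=\{w\in L^2:w(s)\in E_D(s)\text{ a.e.}\},\qquad
E_D(s)\deq\bigoplus_{\lambda\le s}\ker(D-\lambda I).
\end{equation}

Part (i) of the next lemma is a form of Potapov's multiplicative representation \cite{Pot}.
We include a proof because we need the normalization $0\le\Lambda\le I$.

\begin{lemma}\label{lem:invariant}
Let $M$ be a closed subspace of $L^2$.
\begin{enumerate}[\rm(i)]
\item $M$ is delay-invariant if and only if $M=M_\Lambda$ for some $\Lambda\in\sL$.
\item Suppose that $M$ is delay-invariant and that $w(c\,\cdot)\in M$ for all $w\in M$ and
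$c\in(0,1)$. Then $M=M_D$ for a constant symmetric matrix $0\le D\le I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the spaces $M_\Lambda$ are delay-invariant by the preceding discussion.
Conversely, let $M$ be delay-invariant. For $c\in[0,1]$, let $N_c$ be the closed complex
span of the transforms of the elements of $M+L^2(c,\infty;\R^m)$. The Beurling--Lax theorem
gives $N_c=\Theta_cH^2$, and we take $\Theta_0=I$. If $0\le c<c+h\le1$, then
$e^{-h\zeta}N_c\subseteq N_{c+h}\subseteq N_c$. Hence
$$
\Psi\deq\Theta_c^{-1}\Theta_{c+h}\quad\text{and}\quad\tilde\Psi\deq e^{-h\zeta}\Psi^{-1}
$$
are both inner. The function $e^{-h\zeta}\tilde\Psi(-\bar\zeta)^*$ is holomorphic in the
left half-plane, is bounded on bounded subsets of it, and has the same boundary values as
$\Psi$. By Morera's theorem, $\Psi$ extends to an entire function with
$|\Psi(\zeta)|\le e^{h|\zeta|}$.

The case $c=0$ shows that every $\Theta_c$ is entire, so we may normalize it by
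$\Theta_c(0)=I$. Since $N_c$ is invariant under $g(\zeta)\mapsto\overline{g(\bar\zeta)}$,
uniqueness implies that $\Theta_c$ is real on $\R$. Put $D(c)\deq-\Theta_c'(0)$.
Cauchy's estimates on the circle of radius $1/h$ give
$$
\Psi(\zeta)=I-\zeta[D(c+h)-D(c)]+O(h^2|\zeta|^2),\qquad h|\zeta|\le1/2 .
$$
The matrix $D(c+h)-D(c)$ is symmetric because $\Psi$ is unitary on $i\R$. It lies between
$0$ and $hI$ because $\Psi$ and $\tilde\Psi$ are contractive on $(0,\infty)$. Therefore
$D(\cdot)$ is Lipschitz, and its derivative $\Lambda$ belongs to $\sL$. It follows from
$\Theta_{c+h}-\Theta_c=\Theta_c(\Psi-I)$ that $c\mapsto\Theta_c(\zeta)$ is Lipschitz and
solves \eqref{canonical}. Thus $\Theta_1=\Theta_\Lambda$ and $M=M_\Lambda$.

\medskip

For (ii), write $M=M_\Lambda$ and $\Theta=\Theta_\Lambda$. The space
$M+L^2(1,\infty;\R^m)$ is invariant under $w\mapsto w(c\,\cdot)$, so
$\Theta(\lambda\,\cdot)H^2\subseteq\Theta H^2$ for $\lambda>1$. Hence
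$\Theta(\zeta)^{-1}\Theta(\lambda\zeta)$ is contractive on $\Pi$ and unitary on $i\R$.
It equals $I$ at $\lambda=1$, and its derivative in $\lambda$ at this point is the entire
function
$$
Q(\zeta)\deq\zeta\,\Theta(\zeta)^{-1}\Theta'(\zeta).
$$
For each $v\in\CC^m$, the harmonic function $-\Re\langle Q(\zeta)v,v\rangle$ is therefore
nonnegative on $\Pi$ and zero on $i\R$. By the Herglotz representation, it is a constant
multiple of $\Re\zeta$. So $\langle Q(\zeta)v,v\rangle$ is affine in $\zeta$, and by
polarization so is $Q$. It follows that $Q(\zeta)=-\zeta D$, where
$D=-\Theta'(0)=\int_0^1\Lambda\,ds$. Thus $\Theta'=-\Theta D$, that is,
$\Theta(\zeta)=e^{-\zeta D}$.
\end{proof}

\section{Structural necessary conditions for limit profiles}\label{sec:necessary}

In this section we derive a limit problem for the rescaled optimal controls and deduce
\eqref{identity} from it. The standing assumptions are as follows.

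\medskip
\noindent{\bf(A1)} $A$ generates a strongly continuous semigroup on $\HH$ and has a bounded
inverse, $B:\R^m\to\HH$ is linear, and $b\in\HH$.

\medskip
\noindent{\bf(A2)} $f:\HH\times\R^m\to\R$ is continuous, and
$f(x,u)-\frac\delta2(|x|^2+|u|^2)$ is convex for some $\delta>0$.

\medskip

A continuous convex function has a continuous affine minorant. Hence
\begin{equation}\label{coercive}
f(x,u)\ge\tfrac\delta4(|x|^2+|u|^2)-K .
\end{equation}
By Fatou's lemma, the integral of such a function is lower semicontinuous under
mean-square convergence, and by convexity it is also weakly lower semicontinuous.
In particular, Problem (LC)$_T$, posed with mild solutions of \eqref{state}, has a unique
optimal pair.

\medskip

The difference of two trajectories from the same initial state solves
\begin{equation}\label{homog}
\dot Y=AY+Bv,\qquad Y(0)=0 .
\end{equation}
Set $G\deq-A^{-1}B$. Let $\bT=(T_k)$ be a sequence of horizons, always assumed to tend to
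infinity. Given controls $v_k\in L^2(0,T_k;\R^m)$ and the corresponding solutions $Y_k$ of
\eqref{homog}, put
$$
w_k(s)\deq v_k(T_ks),\qquad y_k(s)\deq Y_k(T_ks),\qquad s\in[0,1].
$$
We call $(v_k)$ \emph{moderate} if $(y_k,w_k)$ is bounded in $L^2(0,1;\HH\times\R^m)$.
Define
\begin{align*}
\sW(\bT)&\deq\{\text{weak limits of subsequences of }(w_k),\text{ with }(v_k)\text{ moderate}\},\\
\sA(\bT)&\deq\{\varphi\in C([0,1];\R^m):(y_k,w_k)\to(G\varphi,\varphi)
\text{ uniformly for some }(v_k)\}.
\end{align*}
The set $\sA(\bT)$ is a linear space contained in $\sW(\bT)$. Let $M(\bT)$ be its closure
in $L^2$. We say that $\bT$ \emph{has the limit space} $M$ if $M=M(\bT)$ and
$\sW(\bT)\subseteq M$. This notion involves only $A$ and $B$.

\begin{lemma}\label{lem:space}
Let {\rm(A1)} hold, and let $\rho\in C_c^\infty(0,1)$.
\begin{enumerate}[\rm(i)]
\item If $(v_k)$ is moderate and $w_k\wto w$, then $y_k\wto Gw$ and $\rho*w\in\sA(\bT)$.
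\item If $w\in M(\bT)$, then $\rho*w\in\sA(\bT)$.
\item Every sequence of horizons has a subsequence with a limit space. Every limit space
equals $M_\Lambda$ for some $\Lambda\in\sL$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a mild solution of \eqref{homog} satisfies
$Y(t)=A\int_0^tY\,dr+\int_0^tBv\,dr$. Therefore
\begin{equation}\label{primitive}
\int_0^s(y_k-Gw_k)\,dr=T_k^{-1}A^{-1}y_k(s).
\end{equation}
The sequence $y_k-Gw_k$ is bounded and its primitives tend to zero, so it tends weakly to
zero. By Fubini's theorem, $(\rho*y_k,\rho*w_k)$ is again a rescaled state--control pair
of \eqref{homog}. The functions $\rho*w_k$ are equicontinuous and converge pointwise, hence
uniformly, to $\rho*w$. By \eqref{primitive},
$$
\rho*y_k-G(\rho*w_k)=T_k^{-1}\rho'*A^{-1}y_k\to0\quad\text{uniformly on }[0,1].
$$

For (ii), take $\varphi_j\in\sA(\bT)$ with $\varphi_j\to w$ in $L^2$. By (i),
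$\rho*\varphi_j\in\sA(\bT)$, and $\rho*\varphi_j\to\rho*w$ uniformly. A diagonal choice of
controls shows that $\sA(\bT)$ is closed under uniform limits.

\medskip

For (iii), let $\rho$ approach the Dirac mass at $h\in[0,1)$ in (ii). This shows that
$M(\bT)$ is delay-invariant, so Lemma \ref{lem:invariant}(i) gives the second assertion.
For the first, fix an orthonormal basis $(\phi_j)$ of $L^2$ and put
$$
\nu(\bT)\deq\sum_{j\ge1}2^{-j}\|\operatorname{proj}_{M(\bT)}\phi_j\|^2\in[0,1].
$$
Passing to a subsequence can only enlarge $M(\bT)$, and a strict enlargement strictly
increases $\nu$. Changing finitely many terms has no effect. Starting from $\bT^1=\bT$,
choose a subsequence $\bT^{l+1}$ of $\bT^l$ on which $\nu$ is within $1/l$ of its supremum
over all subsequences of $\bT^l$. Let $\bT^\infty$ be the diagonal sequence. Each
subsequence $\bT'$ of $\bT^\infty$ satisfies
$$
\nu(\bT')\le\nu(\bT^{l+1})+1/l\le\nu(\bT^\infty)+1/l,\qquad\forall l\ge1,
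$$
so $M(\bT')=M(\bT^\infty)$. By (i), with $\rho$ approaching the Dirac mass at $0$, each
element of $\sW(\bT^\infty)$ lies in $M(\bT')$ for some such $\bT'$.
\end{proof}

We now identify the limit problem. Let
$$
\mathcal I(w)\deq\int_0^1F(w(s))\,ds,\qquad w\in L^2 .
$$
This functional is strongly convex, lower semicontinuous, and finite on constants. It thus
has a unique minimizer on $u^0+M$ for every $u^0\in\R^m$ and every closed subspace $M$.

\begin{theorem}\label{thm:limit}
Let {\rm(A1)--(A2)} hold, and let $\bT$ have the limit space $M$. Let $x$ be feasible with
entry value $u^0$, and let $\bar w$ minimize $\mathcal I$ on $u^0+M$. Then
$V_{T_k}(x)/T_k\to\mathcal I(\bar w)$ and
$$
\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}
\Big[|\bar X_{T_k}(t)-x_{\bar w(t/T_k)}|^2+|\bar u_{T_k}(t)-\bar w(t/T_k)|^2\Big]dt=0 .
$$
\end{theorem}

\begin{proof}
Let $(\tilde X,\tilde u)$ be as in \eqref{feasible}.

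\medskip
{\it Step 1.} We show that $\limsup_kV_{T_k}(x)/T_k\le\mathcal I(\bar w)$.
Let $\varphi\in\sA(\bT)$, with associated controls $v_k$. The control $\tilde u+v_k$ has
the trajectory $\tilde X+Y_k$. After rescaling, this pair converges at each $s\in(0,1]$ to
$(x_{u^0+\varphi(s)},u^0+\varphi(s))$. Its distance to the relatively compact set
$$
\{(\tilde X(t)+G\varphi(s),\tilde u(t)+\varphi(s)):t\ge0,\ 0\le s\le1\}
$$
tends to zero uniformly. Being continuous, $f$ is bounded within some positive distance of
that set. Dominated convergence gives
$\limsup_kV_{T_k}(x)/T_k\le\mathcal I(u^0+\varphi)$.

By Lemma \ref{lem:space}(ii), we may take $\varphi=\rho*(\bar w-u^0)$, where $\rho$ is a
smooth probability density with support in $(0,\varepsilon)$. Jensen's inequality and
$F\ge V^*$ give
$$
\mathcal I(u^0+\varphi)\le\int_0^\varepsilon\rho(h)
\Big[hF(u^0)+\int_0^{1-h}F(\bar w)\,ds\Big]dh
\le\mathcal I(\bar w)+\varepsilon[F(u^0)-V^*].
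$$
It remains to let $\varepsilon\to0$.

\medskip
{\it Step 2.} We prove convergence. Since $V_T(x)\le J_T(x;\tilde u)\le KT$,
estimate \eqref{coercive} yields
\begin{equation}\label{energy}
\int_0^T\big[|\bar X_T|^2+|\bar u_T|^2\big]dt\le KT,\qquad\forall T>0 .
\end{equation}
Hence the sequence $\bar u_{T_k}-\tilde u$ is moderate. Put
$Z_k(s)\deq(\bar X_{T_k}(T_ks),\bar u_{T_k}(T_ks))$, and consider any weakly convergent
subsequence. By \eqref{feasible} and Lemma \ref{lem:space}(i), its limit has the form
$Z=(x_w,w)$ with $w\in u^0+M$. Along this subsequence,
$$
\mathcal I(\bar w)\le\mathcal I(w)\le\liminf_k\int_0^1f(Z_k)\,ds
\le\limsup_k\int_0^1f(Z_k)\,ds\le\mathcal I(\bar w).
$$
Thus $w=\bar w$ and $\int_0^1 f(Z_k)\,ds\to\int_0^1 f(Z)\,ds$. The integral of
$f-\frac\delta2|\cdot|^2$ is also weakly lower semicontinuous, so
$\limsup_k\|Z_k\|\le\|Z\|$, and the convergence is strong. The limit does not depend on
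the subsequence, which completes the proof.
\end{proof}

To remove the unknown space $M$ from this description, we add a smoothness assumption.
It holds, for example, when $f$ is quadratic.

\medskip
\noindent{\bf(A3)} $F$ is differentiable, and $\nabla F$ is Lipschitz on $\R^m$ with
constant $\ell$.

\begin{theorem}\label{thm:identity}
Let {\rm(A1)--(A3)} hold, and let $u^0\in\R^m$. Extend $w\in L^2$ by $u^0$ on
$(-\infty,0)$ and by $u^*$ on $(1,\infty)$. Then $w$ minimizes $\mathcal I$ on
$u^0+M_\Lambda$ for some $\Lambda\in\sL$ if and only if \eqref{identity} holds.
In particular, every limit profile at a feasible state with entry value $u^0$ satisfies
\eqref{identity}.
\end{theorem}

\begin{proof}
For $h\ge0$, put
$$
C(h)\deq\int_0^1\langle\nabla F(w),S_h(w-u^0)\rangle\,ds .
$$
The function $\langle\nabla F(w(s)),w(s-h)-w(s)\rangle$ vanishes for $s<0$. It also
vanishes for $s>1$, since $\nabla F(u^*)=0$. Its integral over $\R$ is thus $C(h)-C(0)$.
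Moreover,
$$
\int_\R\big[F(w(s-h))-F(w(s))\big]ds=h[F(u^0)-V^*].
$$
So \eqref{identity} holds if and only if $C$ is constant. As $C(1)=0$, this means $C\equiv0$.

By (A3), $\mathcal I$ is differentiable on $L^2$. Hence $w$ minimizes it on $u^0+M$ exactly
when $w-u^0\in M$ and $\nabla F(w)\perp M$. If this holds for a delay-invariant $M$, then
$C\equiv0$. Conversely, if $C\equiv0$, then it holds for the closed span $M$ of
$\{S_h(w-u^0):h\ge0\}$, and this span is some $M_\Lambda$ by Lemma \ref{lem:invariant}(i).
The last assertion follows from Lemma \ref{lem:space}(iii) and Theorem \ref{thm:limit}.
\end{proof}

The identity forbids a smooth passage from $u^0$ to $u^*$.

\begin{corollary}\label{cor:rough}
Let {\rm(A1)--(A3)} hold, and let $x$ be feasible with entry value $u^0\ne u^*$. Every limit
profile $w$ at $x$, extended as above, satisfies
$$
\frac{2h}{\ell}[F(u^0)-V^*]\le\int_\R|w(s)-w(s-h)|^2ds\le\frac{2h}{\delta}[F(u^0)-V^*],
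\qquad\forall h\ge0 .
$$
If the extended profile is continuous on $\R$, then it has infinite variation and its
modulus of continuity is not $o(\sqrt h)$.
\end{corollary}

\begin{proof}
The bounds follow from \eqref{identity} and
$\frac\delta2|v'-v|^2\le\sD(v',v)\le\frac\ell2|v'-v|^2$. If $w$ has modulus of continuity
$\omega$, the integral is at most $(1+h)\omega(h)^2$, and also at most
$h\,\omega(h)\operatorname{Var}(w)$. Compare these with the lower bound as $h\to0$.
\end{proof}

\section{The steady pairs}\label{sec:steady}

This section treats the case in which the rescaled optimal controls converge without
passing to a subsequence. For a subspace $E\subseteq\R^m$, we introduce the following
static problem, which has a unique solution under (A1)--(A2).

\medskip
\noindent{\bf Problem (O)$_E$.} Minimize $F(v)=f(x_v,v)$ over $v\in u^0+E$.

\medskip

When $E=\R^m$ and $\dim\HH<\infty$, this is Problem (O) of \cite{SY} for an invertible $A$.

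\begin{theorem}\label{thm:stair}
Let {\rm(A1)--(A2)} hold, and let $x$ be feasible with entry value $u^0$. Suppose that
$\bar u_T(T\,\cdot)\wto w$ in $L^2$ as $T\to\infty$. Then there is a symmetric matrix
$0\le D\le I$ such that, for almost every $s\in(0,1)$,
\begin{equation}\label{stair}
w(s)\ \text{ is the solution of Problem {\rm(O)}$_{E_D(s)}$},
\end{equation}
where $E_D(s)$ is defined in \eqref{flag}. In particular, $w$ is a step function with at
most $m$ jumps, and $F(w)$ strictly decreases at each jump.
\end{theorem}

\begin{proof}
Choose a sequence $\bT$ with a limit space $M$. By Theorem \ref{thm:limit}, $w$ minimizes
$\mathcal I$ on $u^0+M$. Fix $c\in(0,1]$, and let $v_k$ be the restriction of
$\bar u_{T_k/c}-\tilde u$ to $[0,T_k]$. This sequence is moderate by \eqref{energy}.
The hypothesis, applied to the horizons $T_k/c$, gives
$v_k(T_k\,\cdot)\wto w(c\,\cdot)-u^0$. Hence $w(c\,\cdot)-u^0\in M$. Since $M$ is
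delay-invariant, it contains
$$
M'\deq\overline{\operatorname{span}}\,\{S_h[w(c\,\cdot)-u^0]:h\ge0,\ 0<c\le1\}.
$$
The space $M'$ is delay-invariant. It is also invariant under the dilations in
Lemma \ref{lem:invariant}(ii), because $(S_hg)(c\,\cdot)=S_{h/c}[g(c\,\cdot)]$.
That lemma gives $M'=M_D$.

As $w-u^0\in M_D\subseteq M$, the function $w$ also minimizes $\mathcal I$ on $u^0+M_D$.
By \eqref{flag}, this minimization can be carried out separately for each $s$, which gives
\eqref{stair}. The spaces $E_D(s)$ increase with $s$ and change at most $m$ times.
Uniqueness in Problem (O)$_E$ shows that $F(w)$ strictly decreases whenever $w$ changes.
\end{proof}

\begin{remark}
For $m=1$, equation \eqref{canonical} gives $\Theta_\Lambda(\zeta)=e^{-q\zeta}$ with
$q=\int_0^1\Lambda\,ds$. Every limit profile then equals $u^0$ on $(0,q)$ and $u^*$ on
$(q,1)$. So at least two inputs are needed for a profile that is not a step function.
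\end{remark}

\section{The realization of limit profiles}\label{sec:realization}

We now show that the conditions found above are the only restrictions. The construction
uses unstable modes, which a control must nearly cancel in order to keep the cost of order
$T$. This forces the Laplace transform of the control to be nearly divisible by a rational
inner function, which we choose to imitate $\Theta_\Lambda$ near the origin. To keep $A$
and $A^{-1}$ bounded, all the zeros must lie in a fixed region away from the origin. Let
$$
\Omega\deq\{z\in\Pi:1/2<|z|<2\}.
$$
In preparation, we approximate a pure delay.

\begin{lemma}\label{lem:blaschke}
For each $\lambda\ge0$ there is a scalar real rational inner function $\beta_\lambda$ with
at most $\lambda$ zeros, all of them simple and in $\Omega$, such that
\begin{alignat}{2}
|\beta_\lambda(z)|&\ge e^{-\lambda\Re z},&\qquad&z\in\partial\Omega,\label{b1}\\
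|\beta_\lambda(z)-e^{-\lambda z}|&\le22|z|,&&z\in\overline\Pi,\ |z|\le1/2,\label{b2}\\
|\beta_\lambda'(z)|&\le2\lambda,&&z\in i\R.\label{b3}
\end{alignat}
\end{lemma}

\begin{proof}
If $\lambda<9+\pi$, take $\beta_\lambda=1$. Otherwise let
$N\deq\lfloor(\lambda-9)/\pi\rfloor$ and
$$
a_j\deq\sqrt{1-j^2/N^2}+\frac{ij}N,\qquad
\beta_\lambda(z)\deq\prod_{|j|<N}\frac{a_j-z}{a_j+z}.
$$
Since $a_{-j}=\bar a_j$, this is a real Blaschke product, with $2N-1\le\lambda$ zeros.
On $i\R$,
$$
|\beta_\lambda'|\le\sum_{|j|<N}\frac2{\Re a_j}\le4N\int_0^1\frac{dy}{\sqrt{1-y^2}}
=2\pi N\le2\lambda,
$$
which is \eqref{b3}. For $|z|<1$ we have
$$
\log\beta_\lambda(z)=-2\sum_{l\text{ odd}}\frac{z^l}l\sum_{|j|<N}g_l(j/N),\qquad
g_l(y)\deq\cos(l\arcsin y).
$$
For odd $l$, the function $g_l$ vanishes at $\pm1$ and has total variation $2l$ on
$[-1,1]$. So the inner sum differs from $N\int_{-1}^1g_l\,dy$ by at most $2l$. The integral
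equals $\pi/2$ for $l=1$ and $0$ for odd $l\ge3$. Therefore
$$
\log\beta_\lambda(z)=-\pi Nz+r(z),\qquad r(z)=\sum_{l\text{ odd}}c_lz^l,\quad c_l\in[-4,4].
$$
For $|z|\le1/2$ we have $|r'(z)|\le4\sum_{l\text{ odd}}l\,2^{1-l}=80/9<9$. Also $r(0)=0$,
and $\Re r=0$ on the imaginary axis. Thus $|r(z)|\le9|z|$ and $|\Re r(z)|\le9|\Re z|$ in
this disc.

Now $9\le\lambda-\pi N<9+\pi$, and the exponential function is $1$-Lipschitz on the closed
left half-plane. This gives \eqref{b2}, as well as \eqref{b1} on the arc $|z|=1/2$.
On the arc $|z|=2$, use $|\beta_\lambda(z)|=|\beta_\lambda(1/z)|$, which holds because
$|a_j|=1$, together with $0\le\Re(1/z)\le\Re z$. On the rest of $\partial\Omega$, both
sides of \eqref{b1} equal $1$.
\end{proof}

The next theorem is the main construction. Recall that a pair $(A,B)$ with $A$ bounded is
approximately controllable if the vectors $A^jBv$, with $j\ge0$ and $v\in\R^m$, span a
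dense subspace.

\begin{theorem}\label{thm:realize}
Let $\Lambda$ be a measurable function on $(0,\infty)$ whose values are real symmetric
$m\times m$ matrices with $0\le\Lambda\le I$. There are a real Hilbert space $\HH$ and an
approximately controllable pair $(A,B)$ with
\begin{equation}\label{bounds}
|A|\le2,\qquad|A^{-1}|\le2,\qquad|B|\le2
\end{equation}
that has the following property. If $T_k\to\infty$ and
$\Lambda(T_k\,\cdot)\to\Lambda_\infty$ weak-$*$ in $\sL$, then $(T_k)$ has the limit space
$M_{\Lambda_\infty}$.
\end{theorem}

\begin{proof}
The proof has four steps.

\medskip
{\it Step 1.} We construct the system. For a symmetric matrix $D\ge0$ with spectral
decomposition $\sum_\lambda\lambda P_\lambda$, put
$\beta_D\deq\sum_\lambda\beta_\lambda P_\lambda$. Define
$$
t_n\deq n^4,\qquad D_n\deq\int_{t_{n-1}}^{t_n}\Lambda(t)\,dt,\qquad
\Phi_0\deq I,\qquad\Phi_n\deq\beta_{D_1}\beta_{D_2}\cdots\beta_{D_n}.
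$$
Each $\Phi_n$ is real, rational, and inner. Since $0\le D_n\le(t_n-t_{n-1})I$,
estimates \eqref{b1} and \eqref{b3} give
\begin{alignat}{2}
|\Phi_j(z)^{-1}\Phi_n(z)|&\le e^{(t_j-t_n)\Re z},&\qquad&z\in\partial\Omega,\ 0\le n\le j,
\label{Phi1}\\
|\Phi_n'(z)|&\le2t_n,&&z\in i\R.\label{Phi2}
\end{alignat}

Let $\sO$ be the real vector space of $\CC^m$-valued functions $g$ that are holomorphic
near $\overline\Omega$ and satisfy $g(\bar z)=\overline{g(z)}$. For $n\ge1$, set
$\HH_n\deq\sO/\Phi_n\sO$ and
$$
|[g]|_n\deq\inf_{p\in\sO}\|e^{-t_nz}\Phi_n^{-1}g-p\|_{L^2(\partial\Omega)},
$$
where arc length is normalized to have total mass one. The codimension of $\beta_{D_j}\sO$
in $\sO$ is the number of zeros of $\det\beta_{D_j}$, and codimensions add under products.
Thus
\begin{equation}\label{dim}
\dim\HH_n\le mt_n .
\end{equation}
Let $R$ be the sum of the principal parts of $e^{-t_nz}\Phi_n^{-1}g$ at its poles in
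$\Omega$. For every $p\in\sO$, Cauchy's formula gives
$$
R(z)=\frac1{2\pi i}\oint_{\partial\Omega}
\frac{e^{-t_n\xi}\Phi_n(\xi)^{-1}g(\xi)-p(\xi)}{z-\xi}\,d\xi,\qquad z\notin\overline\Omega .
$$
Hence, with an absolute constant $K$,
\begin{equation}\label{principal}
\max_{|z|\le1/4}|R(z)|\le K|[g]|_n .
\end{equation}
In particular, $|[g]|_n=0$ implies $R=0$, and so $g\in\Phi_n\sO$. Therefore $|\cdot|_n$ is
a Euclidean norm. By \eqref{Phi1}, it satisfies
\begin{equation}\label{sup}
|[g]|_n\le\max_{\partial\Omega}|g| .
\end{equation}

Define $A_n[g]\deq[zg]$ and $B_nv\deq n^{-1}[v]$. Let $A\deq\bigoplus_nA_n$ and
$Bv\deq(B_nv)_n$ on the Hilbert sum $\bigoplus_n\HH_n$. Multiplication by a real rational
function $\psi$ without poles in $\overline\Omega$ has norm at most
$\max_{\partial\Omega}|\psi|$ on each $\HH_n$. Together with \eqref{sup}, this proves
\eqref{bounds}. Let $\HH$ be the closed span of the vectors $A^jBv$. The complement of
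$\overline\Omega$ is connected, so by Runge's theorem $1/z$ is a uniform limit of real
polynomials on $\overline\Omega$. Hence $\HH$ is invariant under $A^{-1}$ as well as $A$,
and we restrict the system to $\HH$. The $j$th component of the solution of \eqref{homog} is
\begin{equation}\label{component}
Y^{(j)}(t)=j^{-1}[g_t],\qquad g_t(z)\deq\int_0^te^{(t-r)z}v(r)\,dr .
\end{equation}

From now on, let $\bT=(T_k)$ be as in the statement. We abbreviate $T=T_k$,
$n=\lfloor T^{1/4}\rfloor$, and $\Theta=\Theta_{\Lambda_\infty}$. Note that
$t_n\le T<t_{n+1}$ and $(t_{n+1}-t_n)/T\to0$.

\medskip
{\it Step 2.} We show that
\begin{equation}\label{Phi-limit}
\Phi_n(\zeta/T)\to\Theta(\zeta),\qquad\Phi_{n+1}(\zeta/T)\to\Theta(\zeta),
\qquad\forall\zeta\in\overline\Pi .
\end{equation}
Let $\Lambda_k\in\sL$ equal $D_j/(t_j-t_{j-1})$ on $(t_{j-1}/T,t_j/T)$ for $1\le j\le n$,
and $0$ on $(t_n/T,1)$. The primitives of $\Lambda_k$ and $\Lambda(T\,\cdot)$ agree at the
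points $t_j/T$, whose spacing tends to zero. So $\Lambda_k\to\Lambda_\infty$ weak-$*$, and
$$
e^{-\zeta D_1/T}\cdots e^{-\zeta D_n/T}=\Theta_{\Lambda_k}(\zeta)\to\Theta(\zeta).
$$
The factors of this product and those of $\Phi_n(\zeta/T)$ are contractions. By \eqref{b2},
for large $k$ the two products differ by at most $22n|\zeta|/T$, which tends to zero.
Also $\beta_{D_{n+1}}(\zeta/T)\to I$, again by \eqref{b2}. This proves \eqref{Phi-limit}.

\medskip
{\it Step 3.} We show that $\sW(\bT)\subseteq M_{\Lambda_\infty}$. Suppose that
$w_k\wto w$ along a subsequence. We assume only that
\begin{equation}\label{oneblock}
\int_0^T\big[|Y_k^{(n)}|^2+|v_k|^2\big]dt\le KT ,
\end{equation}
which is weaker than being moderate. Differentiating $|Y_k^{(n)}|^2$ and using
$|A_n|,|B_n|\le2$, we obtain $|Y_k^{(n)}(t_n)|\le K\sqrt T$. Now replace $v_k$ by zero on
$(t_n,T)$, which changes neither $Y_k^{(n)}(t_n)$ nor the weak limit $w$. Then
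$g_{t_n}=e^{t_nz}\hat v_k$ in \eqref{component}.

Let $R_k$ be the sum of the principal parts of $\Phi_n^{-1}\hat v_k$ at its poles in
$\overline\Pi$. All these poles lie in $\Omega$, so \eqref{principal} gives
\begin{equation}\label{R-small}
\max_{|z|\le1/4}|R_k(z)|\le Kn\sqrt T\le KT^{3/4}.
\end{equation}
The rational function $R_k$ belongs to $H^2_-$. The function $\Phi_n^{-1}\hat v_k-R_k$
belongs to $H^2$, because it is holomorphic near $\overline\Pi$ and $\Phi_n^{-1}$ is bounded
near infinity. Write it as $\hat p_k$. The two functions are orthogonal on $i\R$, where
$\Phi_n$ is unitary. Hence $\|p_k\|_{L^2(0,\infty)}\le\|v_k\|_{L^2(0,T)}$. The functions
$q_k\deq p_k(T\,\cdot)$ are therefore bounded in $L^2(0,\infty;\CC^m)$, and we may assume
that $q_k\wto q$. Evaluating $\hat v_k=\Phi_n(\hat p_k+R_k)$ at $z=\zeta/T$ gives
$$
\hat w_k(\zeta)=\Phi_n(\zeta/T)\big[\hat q_k(\zeta)+T^{-1}R_k(\zeta/T)\big],
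\qquad\zeta\in\Pi .
$$
By \eqref{Phi-limit} and \eqref{R-small}, the limit of this equation is
$\hat w=\Theta\hat q$. Thus $w\in M_{\Lambda_\infty}$.

\medskip
{\it Step 4.} We show that $M_{\Lambda_\infty}\subseteq M(\bT)$. Fix
$\varphi\in C_c^\infty((0,\infty);\R^m)$, and define real functions $w$ and $w_k$ by
$$
\hat w(\zeta)=\Theta(\zeta)\hat\varphi(\zeta),\qquad
\hat w_k(\zeta)=\Phi_{n+1}(\zeta/T)\hat\varphi(\zeta).
$$
They are smooth on $\R$ and vanish on $(-\infty,0]$. As $\varphi$ varies, the restrictions
$w|_{[0,1]}$ form a dense subset of $M_{\Lambda_\infty}$. It is therefore enough to prove
that $w|_{[0,1]}\in\sA(\bT)$.

Fourier inversion, \eqref{Phi-limit}, and dominated convergence show that $w_k\to w$
uniformly. By \eqref{Phi2}, the multiplier $\xi\mapsto\Phi_{n+1}(i\xi/T)$ and its
derivative are bounded uniformly in $k$. Plancherel's theorem then gives
$$
\|w_k^{(l)}\|_{L^1(0,\infty)}\le\|(1+s)w_k^{(l)}\|_{L^2(0,\infty)}\le K,\qquad l=0,1,2 .
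$$
Use the control $v(t)\deq w_k(t/T)$. It satisfies
$$
\sup|v'|\le\|v''\|_{L^1(0,\infty)}\le K/T,\qquad\hat v(z)=T\,\Phi_{n+1}(z)\hat\varphi(Tz).
$$
For $t\in[0,T]$, define $r_t\in\sO$ by
\begin{equation}\label{split}
g_t(z)+\frac{v(t)}z=e^{tz}\hat v(z)-r_t(z).
\end{equation}
On $\partial\Omega$, two integrations by parts give
$$
r_t(z)=\int_t^\infty e^{(t-r)z}v(r)\,dr-\frac{v(t)}z
=\frac1{z^2}\Big[v'(t)+\int_t^\infty e^{(t-r)z}v''(r)\,dr\Big].
$$
By \eqref{sup}, we conclude that $|[r_t]|_j\le K/T$ for every $j$.

It remains to estimate the term $e^{tz}\hat v$. If $j\le n+1$, it belongs to
$\Phi_{n+1}\sO\subseteq\Phi_j\sO$, so its class in $\HH_j$ is zero. If $j>n+1$, then
\eqref{Phi1} and $t\le T<t_{n+1}$ give, on $\partial\Omega$,
$$
|e^{-t_jz}\Phi_j(z)^{-1}e^{tz}\hat v(z)|\le e^{(t-t_{n+1})\Re z}\,T|\hat\varphi(Tz)|
\le\frac{\|\varphi''\|_{L^1}}{T|z|^2}\le\frac KT .
$$
The $j$th component of $Y(t)-Gv(t)$ is $j^{-1}$ times the class of the left-hand side of
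\eqref{split}. Its norm is thus at most $K/(jT)$, with $K$ independent of $j$ and $t$.
Summing the squares gives $\sup_{[0,T]}|Y-Gv|\le K/T$. Hence $w|_{[0,1]}\in\sA(\bT)$.

\medskip

Since $\sA(\bT)\subseteq\sW(\bT)$ and $M_{\Lambda_\infty}$ is closed, Steps 3 and 4 show
that $\bT$ has the limit space $M_{\Lambda_\infty}$.
\end{proof}

We can now prove that Theorems \ref{thm:identity} and \ref{thm:stair} are optimal.

\begin{corollary}\label{cor:universal}
Let $m\ge1$.
\begin{enumerate}[\rm(i)]
\item For each symmetric matrix $0\le D\le I$, there is an approximately controllable pair
$(A,B)$ satisfying \eqref{bounds} with the following property. For every $b$, every $f$
satisfying {\rm(A2)}, and every feasible state, $\bar u_T(T\,\cdot)$ converges in $L^2$ as
$T\to\infty$ to the step function \eqref{stair}.
\item There is an approximately controllable pair $(A,B)$ satisfying \eqref{bounds} with
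the following property. For every $b$, every $f$ satisfying {\rm(A2)--(A3)}, and every
feasible state with entry value $u^0$, the limit profiles are exactly the solutions
$w\in L^2$ of \eqref{identity}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorems \ref{thm:realize} and \ref{thm:limit} with $\Lambda\equiv D$.

For (ii), choose a sequence $(\Lambda^j)_{j\ge2}$ in $\sL$ that has every element of $\sL$
as a weak-$*$ cluster point. Set $\Lambda\deq0$ on $(0,1)$ and
$\Lambda(t)\deq\Lambda^j(t/j!)$ for $(j-1)!\le t<j!$. Then $\Lambda(j!\,\cdot)$ agrees with
$\Lambda^j$ on $(1/j,1)$. For the system given by Theorem \ref{thm:realize}, every space
$M_{\Lambda_\infty}$ with $\Lambda_\infty\in\sL$ is therefore the limit space of a
subsequence of $(j!)$. The assertion follows from Theorems \ref{thm:limit} and
\ref{thm:identity}.
\end{proof}

For the explicit examples, fix a vector $\mathbf e\in\R^m$ and take
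\begin{equation}\label{quadratic}
b=0,\qquad x=0,\qquad f(y,u)=|u-\mathbf e|^2+|Ay+Bu|^2 .
\end{equation}
The cost is then $\int_0^T(|u-\mathbf e|^2+|\dot X|^2)\,dt$. Under \eqref{bounds}, the
Hessian of $f$ lies between two positive absolute constants. The state $0$ is feasible with
$u^0=0$, and $F(v)=|v-\mathbf e|^2$. Identity \eqref{identity} becomes
\begin{equation}\label{helix}
\int_\R|w(s)-w(s-h)|^2ds=h|\mathbf e|^2,\qquad\forall h\ge0,
\end{equation}
where $w=0$ on $(-\infty,0)$ and $w=\mathbf e$ on $(1,\infty)$. If
$\mathbf e=(1,\dots,1)^\top$ and $D$ is diagonal with distinct entries in $(0,1)$, the step
function \eqref{stair} has exactly $m$ jumps. So the bound in Theorem \ref{thm:stair} is
attained.

\medskip

The next result shows that the exponent $1/2$ in Corollary \ref{cor:rough} is attained.
It also shows that convergence along a geometric sequence of horizons is not enough in
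Theorem \ref{thm:stair}. Let $e_1,e_2$ be the standard basis of $\R^2$, and let $\Delta$ be
the triangle with vertices $0$, $e_1$, and $e_1+e_2$.

\begin{theorem}\label{thm:triangle}
There are an approximately controllable pair $(A,B)$ with $m=2$ satisfying \eqref{bounds},
and a $1/2$-H\"older continuous map $\gamma$ of $[0,1]$ onto $\Delta$ with $\gamma(0)=0$
and $\gamma(1)=e_1$, such that the following holds. For the data \eqref{quadratic} with
$\mathbf e=e_1$, and along $T=4^k$, one has $\bar u_T(T\,\cdot)\to\gamma$ in $L^2$ and
$$
\frac1T\int_0^T\phi(\bar u_T(t))\,dt\to2\int_\Delta\phi(v)\,dv
$$
for every bounded continuous $\phi:\R^2\to\R$. Along the same sequence,
$V_T(0)/T\to1/3$, whereas $V^*=0$.
\end{theorem}

\begin{proof}
Set
$$
L\deq\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad U\deq\sqrt2\,L,\qquad
J\deq\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
P\deq\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
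$$
Then $U$ is symmetric, $U^2=I$, $LJ=-JL$, and $P$ is an orthogonal projection.

\medskip
{\it Step 1.} We define the curve. By the contraction principle, there is a unique
continuous path $\gamma$ from $0$ to $e_1$ such that
\begin{equation}\label{fold}
\gamma(s)=\begin{cases}L\gamma(2s),&0\le s\le1/2,\\
e_1+JL\gamma(2-2s),&1/2\le s\le1.\end{cases}
\end{equation}
The maps $v\mapsto Lv$ and $v\mapsto e_1+JLv$ are similarities of ratio $2^{-1/2}$. They
send $\Delta$ onto the two halves into which it is cut by the segment from $e_1$ to
$(e_1+e_2)/2$. Two contractions have a unique nonempty compact invariant set, and a unique
compactly supported invariant probability measure with equal weights \cite{Hut}. Hence
$\gamma([0,1])=\Delta$, and $\gamma$ maps Lebesgue measure to the uniform distribution on
$\Delta$. The image of a dyadic interval of length $2^{-j}$ has diameter
$2^{-j/2}\operatorname{diam}\Delta$, so $\gamma$ is $1/2$-H\"older continuous.

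Extend $\gamma$ by $0$ on the left and by $e_1$ on the right, and put
$\eta(s)\deq J[e_1-\gamma(1-s)]$. Checking the cases $s\le1/2$ and $s\ge1/2$ with
\eqref{fold} and $LJ=-JL$, we find
$$
\gamma(s)=L\gamma(2s)+L\eta(2s-1),\qquad\eta(s)=L\gamma(2s)-L\eta(2s-1),\qquad s\in\R .
$$
In terms of the matrix $W\deq(\gamma,\eta)$, these equations read
\begin{equation}\label{W}
W(s)=UW(2s)U(I-P)+UW(2s-1)UP .
\end{equation}
Note that $W=0$ on $(-\infty,0]$ and $W=I$ on $[1,\infty)$.

\medskip
{\it Step 2.} We define the system. Let $\Lambda\deq P$ on $[1/2,1)$, and extend it to
$(0,\infty)$ by the rule $\Lambda(t/2)=U\Lambda(t)U$. Then $\Lambda(4t)=\Lambda(t)$.
For the system given by Theorem \ref{thm:realize}, the sequence $(4^k)$ therefore has the
limit space $M_\Lambda$, where $\Lambda$ is restricted to $(0,1)$. Write
$\Theta=\Theta_\Lambda$. Splitting \eqref{canonical} at $s=1/2$ gives
$$
\Theta(\zeta)=U\Theta(\zeta/2)U\,(I-P+e^{-\zeta/2}P).
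$$
The function $\zeta\hat W(\zeta)$ is entire and equals $I$ at $0$. By \eqref{W}, it
satisfies the same equation. On $i\R$ the last factor is unitary, so the norm of
$\Theta(\zeta)-\zeta\hat W(\zeta)$ is unchanged when $\zeta$ is halved. This norm tends to
zero at the origin. It follows that $\Theta(\zeta)=\zeta\hat W(\zeta)$ on $i\R$, and hence
everywhere.

\medskip
{\it Step 3.} We identify the profile. By Theorem \ref{thm:limit}, it is the orthogonal
projection of the constant $e_1$ onto $M_\Lambda$. By Step 2, the transforms of
$\gamma\mathbf 1_{(0,1)}$ and $(e_1-\gamma)\mathbf 1_{(0,1)}$ are, respectively,
$$
\Theta(\zeta)\,\frac{I-e^{-\zeta}\Theta(\zeta)^{-1}}{\zeta}\,e_1\qquad\text{and}\qquad
\Theta(\zeta)\,\frac{\Theta(\zeta)^{-1}-I}{\zeta}\,e_1 .
$$
Both numerators are entire and vanish at $0$. The first is bounded on $\Pi$, and the second
is bounded on the left half-plane. So the first transform lies in $\Theta H^2$, and the
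second lies in $\Theta H^2_-$, which is orthogonal to $\Theta H^2$ on $i\R$. The projection
is thus $\gamma$.

Convergence in $L^2$ implies convergence in distribution, which gives the assertion about
$\phi$. Finally, $\mathcal I(\gamma)=2\int_\Delta|v-e_1|^2dv=1/3$.
\end{proof}

We end by returning to the finite-dimensional setting of \cite{SY}.

\begin{corollary}\label{cor:finite}
Let $\mathbf e\in\R^m$, and let $w\in L^2$ satisfy \eqref{helix}. There are horizons
$T_k\to\infty$ and pairs of matrices satisfying \eqref{bounds}, the $k$th pair having state
dimension at most $mT_k$, with the following property. If $v_k$ is the optimal control on
$[0,T_k]$ for the $k$th pair and the data \eqref{quadratic}, then $v_k(T_k\,\cdot)\to w$
in $L^2$. This applies, in particular, to the curve $\gamma$ of Theorem \ref{thm:triangle}.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:identity}, $w$ is the projection of $\mathbf e$ onto some
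$M_{\Lambda_\infty}$. Take the system in the proof of Corollary \ref{cor:universal}(ii) and
a sequence $(T_k)$ with $\Lambda(T_k\,\cdot)\to\Lambda_\infty$ weak-$*$. Let the $k$th pair
be the single block $(A_n,B_n)$ with $n=\lfloor T_k^{1/4}\rfloor$. The dimension bound
follows from \eqref{dim}.

Comparison with the zero control gives \eqref{oneblock}. By Step 3 in the proof of
Theorem \ref{thm:realize}, every weak cluster point of $w_k=v_k(T_k\,\cdot)$ lies in
$M_{\Lambda_\infty}$. For each control, the cost of one block is at most the cost of the
whole system. Theorem \ref{thm:limit}, applied to the whole system, therefore gives
$$
\limsup_{k\to\infty}\|w_k-\mathbf e\|^2\le\|w-\mathbf e\|^2 .
$$
Since $w$ is the unique point of $M_{\Lambda_\infty}$ nearest to $\mathbf e$, we obtain
$w_k\wto w$. The same inequality then gives strong convergence. The curve $\gamma$
satisfies \eqref{helix} by Theorems \ref{thm:triangle} and \ref{thm:identity}.
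\end{proof}

Each problem in Corollary \ref{cor:finite} satisfies all the hypotheses of \cite{SY}, with
bounds on $A$, $A^{-1}$, $B$, and $\nabla^2f$ that do not depend on $k$. Each one thus has
an exponential turnpike at $\mathbf e$ as its own horizon tends to infinity. The corollary
shows that this conclusion has no version that is uniform in the dimension under these
bounds, even in integral form and even if any fixed number of steady pairs is allowed.

\begin{remark}
Several ingredients come from earlier work. The question, and the notion of a feasible
state, are taken from Sun--Yuan \cite{SY}. Lemma \ref{lem:invariant}(i) belongs to the
theory of Lax \cite{Lax} and Potapov \cite{Pot}. Subspaces of scalar functions that are
invariant under both translations and dilations were studied by Katavolos--Power \cite{KP}.
The fact that an inner factor with zeros in the right half-plane slows down the tracking of
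a step is classical; see Qiu--Davison \cite{QD} and Chen--Qiu--Toker \cite{CQT}.
The curve $\gamma$ is the alternate paperfolding curve of Davis--Knuth \cite{DK}, and
\eqref{W} is the Golay--Rudin--Shapiro recursion \cite{Rud}; for the link between the two,
see Mend\`es France--Tenenbaum \cite{MT}. The contribution here is the classification of
limit profiles and the construction of time-invariant control systems that realize them.
\end{remark}

\end{document}
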